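\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\newcommand{\hBc}{\hat{\mathbf{B}}^{(c)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Trimming contaminated networks in model space without separation: $\lfloor 1/\rho\rfloor$ candidates per block}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model trimming prepares a contaminated network for vertex nomination by matching the estimated block probability matrix of a clean network to a submatrix of the contaminated estimate. Its known guarantee requires every wrong submatrix to be well separated from the right one, which an adversary can prevent by imitating the model. We ask what the two estimates determine when no separation is assumed. For $\rho$-correlated stochastic blockmodels with sufficiently large blocks, under arbitrary contamination independent of the clean pair, the answer is a list of $\lfloor1/\rho\rfloor$ candidates per block. We construct a rule whose lists of this length are correct for all blocks simultaneously, even when the contaminating blocks are exponentially more numerous than the clean ones. No rule based on the two estimates can use shorter lists. The averaging within blocks is essential. When blocks are single vertices the guarantee persists for $\rho>1/4$, but for $\rho<1/4$ the adversary can hide a chosen vertex of interest among arbitrarily many others.
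\end{abstract}

\section{Introduction}

Networks observed on a common population, such as two social platforms or two scans of one brain, often come without a vertex correspondence. Given a vertex of interest in one graph, vertex nomination (VN) ranks the vertices of the other so as to place its counterpart near the top \cite{LLP}. Spurious vertices in the second graph degrade these rankings, and Agterberg et al.\ \cite{agt} proposed removing them according to their degrees. Peyman, Tang and Lyzinski \cite{PTL} moved the trimming into model space. They form a $K\times K$ estimate $\hB$ of the block probabilities of the clean graph and an $L\times L$ estimate $\hBc$ for the contaminated graph, solve
\begin{equation}\label{eq:ls}
\min_{\sigma:[K]\to[L]\text{ injective}}\ \sum_{i,j\in[K]}\big(\hB_{ij}-\hBc_{\sigma(i)\sigma(j)}\big)^2,
\end{equation}
and discard the blocks not selected. Their Theorem 2 shows that, for fixed $K$, this finds the uncontaminated core provided that every wrong injection has population error bounded away from zero.

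That hypothesis fails in the symmetric planted partition model. It also fails whenever the adversary adds blocks that reproduce the parameters of the core. The population matrices then do not determine the correspondence. The estimates, however, carry more information than their limits: the two graphs have edge correlation $\rho$, and so do the estimation errors of corresponding entries. This suggests a question. \emph{How much of the core can be identified from the errors in $\hB$ and $\hBc$, when the means are unknown and the contamination is arbitrary?}

The answer is governed by the integer
\[
\ell=\lfloor 1/\rho\rfloor .
\]
If $K$ exceeds a constant multiple of $\log L$, and the edge counts between core blocks have variance above a constant, then every clean block can be narrowed to $\ell$ candidates (Theorem \ref{thm:main}). Conversely, the adversary can force the best $k\le \ell$ candidates to contain the truth with probability only about $k/\ell$ (Theorem \ref{thm:conv}). Unique identification in model space is thus possible exactly when $\rho>1/2$. In that range, for dense models with equal blocks, \eqref{eq:ls} itself succeeds (Theorem \ref{thm:ls}).

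The main difficulty lies in the word ``every''. A guarantee for most blocks is of little use in VN, since the adversary may attack the block that contains the vertex of interest. Nor is the passage from most to all a routine clean-up. When blocks are single vertices it is possible for $\rho>1/4$ and impossible for $\rho<1/4$ (Theorem \ref{thm:single}). For large blocks we obtain it at every $\rho$ from a rigidity property of Gaussian mixtures (Lemma \ref{lem:rigid}).

\subsection{Related work}

Apart from \cite{PTL}, the closest result is that of Sussman, Park, Priebe and Lyzinski \cite{SPPL}. They show that least squares matching of adjacency matrices locates a heterogeneous correlated subgraph when $\rho>1/2$, and that any fixed $\rho>0$ suffices after centering at the true means. Theorem \ref{thm:ls} is the block analogue of the first statement. Our other theorems determine what is possible below $1/2$ when the means are unavailable. Centering at estimated means is studied in \cite{LS} under an approximate low rank assumption, which we do not impose on $\bB$. Matching of inhomogeneous graphs without contamination is treated in \cite{DFW,RS,Vas}, subgraph alignment in Erd\H{o}s--R\'enyi graphs in \cite{SCW}, and matching with corrupted vertices in \cite{AH}.

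Two ideas come from elsewhere. The principle that the shortest list equals the number of hypotheses an oblivious adversary can make indistinguishable is the symmetrizability principle for arbitrarily varying channels \cite{CN,Hug}; see \cite{HK} for a Gaussian channel. The elimination of candidates by comparing them in small groups also goes back to that literature. In our problem the competing injections share entries, and Theorem \ref{thm:single} shows that this can change the answer. The differencing of characteristic functions in Lemma \ref{lem:rigid} is adapted from the proof of the Darmois--Skitovich theorem \cite{KLR}.

\section{Background}

We use the correlated blockmodel of \cite{SGM,PTL} with fixed block sizes, absorbing the sparsity factor into $\bB$. Throughout, $\rho\in(0,1)$ is fixed, $\ell=\lfloor1/\rho\rfloor$ and $m=\ell+1$, so that $m\rho>1$.

\begin{definition}[$\rho$-correlated SBM]
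Let a vertex set be divided into $K\geq2$ blocks of sizes $n_1,\dots,n_K$, and let $\bB\in(0,1)^{K\times K}$ be symmetric. For two vertices in blocks $i$ and $j$, the edge indicators in $G_1$ and $G_2$ are each $\mathrm{Bernoulli}(\bB_{ij})$ and have correlation $\rho$. Distinct vertex pairs are independent.
\end{definition}

\begin{definition}[Contamination]\label{def:cont}
The graph $G_2^c$ contains $G_2$ as an induced subgraph, together with $L-K$ further blocks of any sizes. The edges that meet the new vertices may have any joint law independent of $(G_1,G_2)$. The blocks of $G_2^c$ are labeled by $[L]$, and block $i$ of $G_2$ has the unknown label $\sigma^*(i)$. An \emph{instance} is a choice of block sizes, $\bB$, contamination and $\sigma^*$.
\end{definition}

The adversary therefore knows the model and the vertex of interest, but not the sampled core edges. Subject to that, the new vertices are arbitrary outliers as in \cite{CL}. Definition \ref{def:cont} covers the diffuse noise of \cite{PTL}. It also covers their block noise, once we condition on the attacked vertices and call the remaining ones the core.

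\begin{definition}[Model space rule]
Let $\hB$ and $\hBc$ be the matrices of edge densities within and between the blocks of $G_1$ and $G_2^c$, with density $0$ inside a singleton block. A \emph{model space rule} is a possibly randomized function of $\hB$, $\hBc$, the block sizes and $\rho$. It returns a list $\cL_i\subset[L]$ for each $i\in[K]$.
\end{definition}

Such a rule trims the blocks outside $\bigcup_i\cL_i$, and confines the nomination for a vertex in block $i$ to the blocks in $\cL_i$. We index symmetric matrices by pairs $e=\{i,j\}$, put $\sigma(e)=\{\sigma(i),\sigma(j)\}$, and write
\[
V=\min_{i\ne j}\ n_in_j\bB_{ij}(1-\bB_{ij})
\]
for the smallest variance of an edge count between two core blocks.

\begin{rem}
In \cite{PTL} the two matrices are computed from spectral cluster centers. We use block densities (see \cite{TCP} for a comparison of the two estimators) and take the partitions as given. If the partitions are estimated and then labeled at random, our failure probabilities grow by at most the probability of a clustering error.
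\end{rem}

\section{Contamination and regularization without separation}

\subsection{Block regularization by lists}\label{sec:alg}

To see where $1/\rho$ comes from, let $y_1,\dots,y_m$ be entries of $\hBc$ that compete to match $\hB_e$, and let $\bar y$ be their mean. Give competitor $b$ the score
\begin{equation}\label{eq:quad}
(\hB_e-\bar y)(y_b-\bar y).
\end{equation}
These scores sum to zero. Suppose that $y_b$ is the true entry and that the others are constants with mean $c$. Since $\bar y=c+(y_b-c)/m$, the expected score of $b$ is
\begin{equation}\label{eq:drift}
\frac{\ell}{m}\Big\{\frac{\ell}{m}(\bB_e-c)^2+\Big(\rho-\frac1m\Big)\Var\hB_e\Big\}>0 .
\end{equation}
After summing over many entries, some competitor has a nonpositive total, and it is unlikely to be the true one.

To identify one prescribed block we must compare $m$ rows of $\hBc$ while the correct columns are known only up to lists. Each competitor then offers $q$ values, and we are not told which of them is meant. The next lemma says that suitable scores still exist, with the same $m$ for every $q$. All proofs are in the appendix.

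\begin{lemma}\label{lem:score}
Let $q\ge1$. There are $\gamma\in(0,1]$ and $V_0$, depending only on $\rho$ and $q$, with the following property. For each $e=\{i,j\}$ with $i\neq j$ there are functions $\Psi^q_{e,1},\dots,\Psi^q_{e,m}:\R^{m\times q}\to[-1,1]$, determined by $\hB_e$ and $n_in_j$, such that:
\begin{itemize}
\item[i.] $\sum_b\Psi^q_{e,b}\equiv0$;
\item[ii.] if $V\ge V_0$, one entry in row $b$ of $y$ is $\hBc_{\sigma^*(e)}$, and all other entries of $y$ are constants, then $\E\,\Psi^q_{e,b}(y)\ge\gamma$.
\end{itemize}
\end{lemma}

Take $\gamma$ and $V_0$ that serve for both $q=1$ and $q=\ell$. With $C_1$ a large constant, set
\begin{equation}\label{eq:par}
\delta=\gamma/12,\qquad T=\lceil3m/\delta\rceil,\qquad s=\lceil C_1\log L\rceil,\qquad h=3T^{T+3}s .
\end{equation}
For each $i\in[K]$, fix $T$ disjoint \emph{groups} in $[K]\setminus\{i\}$, each consisting of $h$ blocks called \emph{anchors}. Start from $\cL_i=[L]$. For every $m$-element set $W=\{w_1,\dots,w_m\}\subset[L]$, carry out the following steps, making all choices in a fixed order.
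\begin{itemize}
\item[1.] \emph{Contests.} In a group $A$, a contest consists of disjoint sets $S,S'\subset A$ of size $s$ and injections $\tau_1,\dots,\tau_m:S\cup S'\to[L]\setminus W$. With $E=\{\{j,j'\}:j\in S,\ j'\in S'\}$, we require the sets of pairs $\tau_1(E),\dots,\tau_m(E)$ to be pairwise disjoint. The map $\tau_b$ \emph{loses} if
\[
\sum_{e\in E}\Psi^1_{e,b}\big(\hBc_{\tau_1(e)},\dots,\hBc_{\tau_m(e)}\big)\le0 .
\]
An injection $A\to[L]\setminus W$ \emph{survives} if none of its restrictions loses a contest.
\item[2.] \emph{Anchor lists.} In each group $A$, start with empty lists $\Lambda_j$, $j\in A$. While some survivor $\sigma$ has $\sigma(j)\notin\Lambda_j$ for at least $\delta h$ anchors, add $\sigma(j)$ to $\Lambda_j$ for all $j\in A$. Afterwards, empty every list longer than $\ell$.
\item[3.] \emph{Elimination.} For each of the $Th$ anchors $j$, let $y^{(j)}$ be the submatrix of $\hBc$ with rows $w_1,\dots,w_m$ and columns $\Lambda_j$, padded with zeros to $\ell$ columns. Remove $w_b$ from $\cL_i$ if
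\begin{equation}\label{eq:elim}
\sum_j\Psi^{\ell}_{\{i,j\},b}\big(y^{(j)}\big)\le0 .
\end{equation}
\end{itemize}

\begin{theorem}\label{thm:main}
There are $C_1$ and $C$, depending only on $\rho$, such that the following holds in every instance with $V\ge C$ and $K\ge C\log L$. The rule above returns lists with $|\cL_i|\le\lfloor1/\rho\rfloor$, and
\[
\Prb\big(\sigma^*(i)\in\cL_i\text{ for all }i\in[K]\big)\ge1-1/L .
\]
It uses $L^{O(\log L)}$ operations and score evaluations.
\end{theorem}

There is no condition on the rank of $\bB$, the distinctness of its entries, or the balance of the blocks. The graph may be sparse, and in a dense graph blocks of constant size suffice.

\subsection{Contamination that cannot be trimmed}

Shorter lists are impossible, even if $\bB$ is known to within the order of its estimation error.

\begin{theorem}\label{thm:conv}
Let $\rho\le1/2$. Fix $K\ge2$, a symmetric $\bB^0\in(0,1)^{K\times K}$ and $\epsilon>0$. For all large $n$ there is a prior on instances, each having $L=\ell K$ blocks of size $n$ and $\|\bB-\bB^0\|_F=O(1/n)$, under which every model space rule with lists of length at most $k$ satisfies
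\[
\Prb\big(\sigma^*(i)\in\cL_i\big)\le k/\ell+\epsilon\qquad\text{for each }i\in[K].
\]
\end{theorem}

For large $K$ and $n$ these instances satisfy the hypotheses of Theorem \ref{thm:main}. Ordering the lists of that theorem at random puts the true block in the top $k$ with probability at least $(1-1/L)\min(1,k/\ell)$. So, over the instances allowed in Theorem \ref{thm:main} and as $K\to\infty$, the minimax probability that a model space rule ranks the true block in the top $k$ tends to
\[
\min\Big(1,\ \frac{k}{\lfloor1/\rho\rfloor}\Big),
\]
and one rule attains this for all $k$.

\subsection{When least squares suffices}

The separation hypothesis of \cite{PTL} can be dropped for their own criterion in two cases.

\begin{theorem}\label{thm:ls}
Let the core blocks have size $n$, and let the entries of $\bB$ lie in $[a,1-a]$ with $a>0$. Suppose that either
\begin{itemize}
\item[i.] $\rho>1/2$, or
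\item[ii.] $G_2^c$ is itself a stochastic blockmodel whose $L$ blocks all have size $n$.
\end{itemize}
There is $C=C(\rho,a)$ such that, if $n\ge C$ and $K\ge C\log L$, then $\sigma^*$ is the unique solution of \eqref{eq:ls} with probability at least $1-1/L$.
\end{theorem}

By case ii, sampling further blocks of the same size from the same model is not an effective attack. The adversary of Theorem \ref{thm:conv} instead supplies edge counts that vary \emph{less} around the model than sampled ones would.

\subsection{Model space versus graph space}

When all blocks are single vertices, $\hB$ and $\hBc$ are the adjacency matrices, and every VN procedure is a model space rule. Here $V\le1/4$, and a second threshold appears.

\begin{theorem}\label{thm:single}
Suppose that all blocks are single vertices.
\begin{itemize}
\item[i.] Let $\rho>1/4$ and $a>0$. There are $C=C(\rho,a)$ and a rule with lists of length at most $\ell$ such that, whenever $\bB$ has entries in $[a,1-a]$ and $K\ge C\log L$, we have $\sigma^*(i)\in\cL_i$ for all $i$ with probability at least $1-1/L$.
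\item[ii.] Let $\rho<1/4$. There is $a=a(\rho)>0$ such that, for all $K\ge2$, $L\ge2K$ and $i\in[K]$, some prior on instances with entries of $\bB$ in $[a,1-a]$ forces
\[
\Prb\big(\sigma^*(i)\in\cL_i\big)\le\frac{k}{L-2K+2}
\]
for every rule with $|\cL_i|\le k$.
\end{itemize}
\end{theorem}

When $L\gg K$, the bound in part ii is essentially chance performance. In particular, the hypothesis on $V$ cannot be removed from Theorem \ref{thm:main}.

\section{Discussion and Future Work}

Model trimming does not need the core to differ from the contamination in its parameters. Correlated estimation errors reduce as many as $e^{K/C}$ blocks to $\lfloor1/\rho\rfloor$ candidates for each clean block, and this is all that model space can guarantee. Theorem \ref{thm:conv} does not restrict a later stage that examines individual vertices within the retained blocks.

The rule of Section \ref{sec:alg} identifies this limit and is not intended for practice. Its scores come from a compactness argument, so the constants are not explicit, and they use the value of $\rho$. It would be useful to find explicit scores, and to know whether a lower bound on $\rho$ is enough. Other questions left open are the best constant in $K\ge C\log L$ and, for $\rho<1/4$, the smallest block size at which hiding becomes impossible.

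\begin{thebibliography}{99}
\bibitem{agt} J.~Agterberg, Y.~Park, J.~Larson, C.~White, C.~E. Priebe, and V.~Lyzinski. Vertex nomination, consistent estimation, and adversarial modification. \emph{Electronic Journal of Statistics}, 14(2):3230--3267, 2020.
\bibitem{AH} T.~Ameen and B.~Hajek. Robust graph matching when nodes are corrupt. arXiv:2310.18543, 2023.
\bibitem{CL} T.~T. Cai and X.~Li. Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. \emph{Annals of Statistics}, 43(3):1027--1059, 2015.
\bibitem{CN} I.~Csisz\'ar and P.~Narayan. The capacity of the arbitrarily varying channel revisited: positivity, constraints. \emph{IEEE Transactions on Information Theory}, 34(2):181--193, 1988.
\bibitem{DFW} J.~Ding, Y.~Fei, and Y.~Wang. Efficiently matching random inhomogeneous graphs via degree profiles. arXiv:2310.10441, 2023.
\bibitem{SGM} D.~E. Fishkind, S.~Adali, H.~G. Patsolic, L.~Meng, D.~Singh, V.~Lyzinski, and C.~E. Priebe. Seeded graph matching. \emph{Pattern Recognition}, 87:203--215, 2019.
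\bibitem{HK} F.~Hosseinigoki and O.~Kosut. List-decoding capacity of the Gaussian arbitrarily-varying channel. \emph{Entropy}, 21(6):575, 2019.
\bibitem{Hug} B.~L. Hughes. The smallest list for the arbitrarily varying channel. \emph{IEEE Transactions on Information Theory}, 43(3):803--815, 1997.
\bibitem{KLR} A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{LLP} V.~Lyzinski, K.~Levin, and C.~E. Priebe. On consistent vertex nomination schemes. \emph{Journal of Machine Learning Research}, 20(69):1--39, 2019.
\bibitem{LS} V.~Lyzinski and D.~L. Sussman. Matchability of heterogeneous networks pairs. arXiv:1705.02294, 2017.
\bibitem{PTL} S.~Peyman, M.~Tang, and V.~Lyzinski. Adversarial contamination of networks in the setting of vertex nomination: a new trimming method. arXiv:2208.09710, 2022.
\bibitem{RS} M.~Z. R\'acz and A.~Sridhar. Matching correlated inhomogeneous random graphs using the $k$-core estimator. arXiv:2302.05407, 2023.
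\bibitem{SCW} C.~H.~M. Shiu, H.~V. Cheng, and L.~Wang. Information-theoretic limits on exact subgraph alignment problem. arXiv:2601.05173, 2026.
\bibitem{SPPL} D.~L. Sussman, Y.~Park, C.~E. Priebe, and V.~Lyzinski. Matched filters for noisy induced subgraph detection. arXiv:1803.02423, 2018.
\bibitem{TCP} M.~Tang, J.~Cape, and C.~E. Priebe. Asymptotically efficient estimators for stochastic blockmodels: the naive MLE, the rank-constrained MLE, and the spectral. \emph{Bernoulli}, 28:1049--1073, 2022.
\bibitem{Vas} L.~Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948, 2026.
\end{thebibliography}

\appendix
\section{Supporting results and proofs}

Write $X=\hB$, $M=\hBc$ and $Y_e=M_{\sigma^*(e)}$. The pairs $(X_e,Y_e)$ are independent. Unless stated otherwise we condition on the contamination, so that the remaining entries of $M$ are constants. Let $(Z,Z')$ be standard bivariate normal with correlation $\rho$.

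\subsection{Existence of the scores}

Let $I=[m]\times[q]$, and let $\Omega=[-\infty,\infty]^I$, a compact metrizable space. For $\alpha\in I$ and $c\in\Omega$, let $P_{\alpha,c}$ be the law of the vector $r\in\Omega$ given by
\[
r_\alpha=Z'-Z,\qquad r_\beta=c_\beta-Z\quad(\beta\ne\alpha).
\]
For $b\in[m]$, let $\mathcal P_b$ be the set of all mixtures of the laws $P_{(b,x),c}$ over $(x,c)\in[q]\times\Omega$.

\begin{lemma}\label{lem:rigid}
Since $m\rho>1$, the intersection $\mathcal P_1\cap\dots\cap\mathcal P_m$ is empty for every $q$.
\end{lemma}

\begin{proof}
Suppose that $P$ lies in the intersection. Choose $F\subset I$ so that the set $\Omega_F$ of vectors whose finite coordinates are exactly those in $F$ has $P(\Omega_F)>0$. For $\xi\in\R^F$ put
\[
\varphi(\xi)=\int_{\Omega_F}\exp\Big(\mathrm i\sum_{\beta\in F}\xi_\beta r_\beta\Big)\,dP(r),\qquad \Sigma=\sum_{\beta\in F}\xi_\beta .
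\]
Let $F_b=F\cap(\{b\}\times[q])$. Each $P_{\alpha,c}$ gives $\Omega_F$ mass $0$ or $1$. If the mass is $1$, then $\alpha\in F$ and
\[
\sum_{\beta\in F}\xi_\beta r_\beta=\xi_\alpha Z'-\Sigma Z+\sum_{\beta\in F\setminus\{\alpha\}}\xi_\beta c_\beta .
\]
Hence, for every $b$, membership in $\mathcal P_b$ gives
\[
\varphi(\xi)=\sum_{\alpha\in F_b}e^{-v_\alpha(\xi)/2}g_\alpha(\xi),\qquad v_\alpha=\xi_\alpha^2-2\rho\xi_\alpha\Sigma+\Sigma^2,
\]
where $g_\alpha$ does not depend on $\xi_\alpha$ and $\sum_{\alpha\in F_b}|g_\alpha|\le1$.

Define $Q=(1-\rho)(\|\xi\|^2+\Sigma^2)$ and $H=e^{Q/2}\varphi$. For every $\alpha\in F$,
\[
\frac{\partial Q}{\partial\xi_\alpha}=2(1-\rho)(\xi_\alpha+\Sigma)=\frac{\partial v_\alpha}{\partial\xi_\alpha}.
\]
Thus for every $b$ we can write $H=\sum_{\alpha\in F_b}H_\alpha$, where $H_\alpha$ does not depend on $\xi_\alpha$. Moreover $v_\alpha\ge(1-\rho^2)\Sigma^2$, so
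\begin{equation}\label{eq:Hbound}
|H(\xi)|\le\exp\Big\{\frac{1-\rho}{2}\big(\|\xi\|^2-\rho\Sigma^2\big)\Big\}.
\end{equation}

Consider the commuting operators $\Delta_\alpha f=f-f|_{\xi_\alpha=0}$, and put $\Delta_J=\prod_{\alpha\in J}\Delta_\alpha$. The decompositions above show that $\Delta_JH\equiv0$ whenever $J$ contains some $F_b$. Since $H(0)>0$, there is a maximal set $J\subset F$, possibly empty, with $\Delta_JH\not\equiv0$. It omits an element of each $F_b$, so $d=|F\setminus J|\ge m$. By maximality, $\Delta_JH$ does not depend on any coordinate outside $J$.

Fix the coordinates in $J$ and set all the others equal to $t$. By \eqref{eq:Hbound}, each of the $2^{|J|}$ terms of $\Delta_JH$ has modulus at most
\[
\exp\Big\{\frac{1-\rho}{2}\,d\,(1-\rho d)\,t^2+O(t)\Big\}.
\]
This tends to $0$ as $t\to\infty$, because $\rho d>1$. Hence $\Delta_JH\equiv0$, a contradiction.
\end{proof}

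\begin{proof}[Proof of Lemma \ref{lem:score}]
The map $c\mapsto P_{\alpha,c}$ is weakly continuous. So $\mathcal P_b$ is a continuous affine image of the probability measures on $[q]\times\Omega$, and is convex and compact. Consider $m$-tuples of finite signed measures on $\Omega$ with the weak-$*$ topology. By Lemma \ref{lem:rigid}, the set $\prod_b\mathcal P_b$ misses the closed subspace of tuples $(\mu,\dots,\mu)$. The Hahn--Banach theorem gives a continuous linear functional that vanishes on this subspace and is positive on $\prod_b\mathcal P_b$. That is, there are continuous functions $f_b$ on $\Omega$ with
\[
\sum_bf_b\equiv0,\qquad \sum_ba_b>0,\quad\text{where } a_b=\min_{P\in\mathcal P_b}\int f_b\,dP .
\]
Replace $f_b$ by $f_b-a_b+m^{-1}\sum_{b'}a_{b'}$ and rescale. We obtain continuous $\psi_b:\Omega\to[-1,1]$ and $\gamma>0$ such that $\sum_b\psi_b\equiv0$ and $\int\psi_b\,dP\ge2\gamma$ for all $P\in\mathcal P_b$.

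Let $\hat\kappa_e=\{X_e(1-X_e)/(n_in_j)\}^{1/2}$, replaced by $1$ if it vanishes, and define
\[
\Psi^q_{e,b}(y)=\psi_b\Big(\big((y_\beta-X_e)/\hat\kappa_e\big)_{\beta\in I}\Big).
\]
Property i is clear. Suppose that property ii fails for every $V_0$. Then it fails along a sequence of instances and constants $y_\beta$ for which $V_e=n_in_j\bB_e(1-\bB_e)\to\infty$. Put $\kappa_e^2=\Var X_e$. Passing to a subsequence, we may assume that the true entry has a fixed position $\alpha=(b,x)$ and that $(y_\beta-\bB_e)/\kappa_e\to c_\beta\in[-\infty,\infty]$ for $\beta\ne\alpha$.

The vector $(X_e-\bB_e,Y_e-\bB_e)/\kappa_e$ is a sum of independent centered vectors with coordinates bounded by $V_e^{-1/2}$. By Lindeberg's theorem it converges in law to $(Z,Z')$. Also
\[
\Big|\frac{X_e(1-X_e)}{\bB_e(1-\bB_e)}-1\Big|\le\frac{|X_e-\bB_e|}{\bB_e(1-\bB_e)}=O_{\Prb}(V_e^{-1/2}),
\]
so $\hat\kappa_e/\kappa_e\to1$ in probability. The argument of $\psi_b$ therefore converges in law to $P_{\alpha,c}$. The expected score then has limit at least $2\gamma$, a contradiction.
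\end{proof}

\subsection{Correctness of the lists}

The next two lemmas concern Step 1. They use only that the scores for $q=1$ lie in $[-1,1]$, sum to zero, and have mean at least $\gamma$ for the true competitor. They hold for any $\delta\in(0,1)$, with $T,s,h$ as in \eqref{eq:par}.

\begin{lemma}\label{lem:survive}
If $C_1$ is large enough, the following holds with probability at least $1-1/(2L)$. For all $i$, all $W$, and all groups $A$ with $\sigma^*(A)\cap W=\emptyset$, the map $\sigma^*|_A$ survives.
\end{lemma}

\begin{proof}
Consider a contest in which $\tau_b$ is a restriction of $\sigma^*$. The other competitors use entries outside $\sigma^*(E)$, and these are independent of $(X_e,Y_e)_{e\in E}$. Given those entries, the score of $\tau_b$ is a sum of $s^2$ independent terms in $[-1,1]$, each with mean at least $\gamma$. By Hoeffding's inequality, $\tau_b$ loses with probability at most $e^{-\gamma^2s^2/2}$. There are at most $mL^{2s(m+1)}$ choices of $b,S,S',\tau_1,\dots,\tau_m$ in total, and a union bound finishes the proof.
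\end{proof}

Let $\sigma_1,\dots,\sigma_{t}$ be survivors in one group, with $t\le T$. Each anchor $j$ of the group defines a partition $\Pi_j$ of $[t]$, in which $u$ and $u'$ share a part when $\sigma_u(j)=\sigma_{u'}(j)$. Call $j$ \emph{common} if at least $2T^2s$ anchors of the group have the partition $\Pi_j$.

\begin{lemma}\label{lem:few}
Fewer than $h/T$ anchors of the group are not common. If $j$ and $j'$ are common, possibly equal, then the common refinement of $\Pi_j$ and $\Pi_{j'}$ has at most $\ell$ parts.
\end{lemma}

\begin{proof}
There are at most $T^T$ partitions, and $T^T\cdot2T^2s<h/T$. This proves the first claim.

Let $R_k=\{\sigma_1(k),\dots,\sigma_t(k)\}$. By injectivity, $R_k$ meets $R_{k'}$ for at most $T^2$ anchors $k'$, counting $k$ itself. We can therefore choose greedily a set $S$ of $s$ anchors with partition $\Pi_j$ and a set $S'$ of $s$ anchors with partition $\Pi_{j'}$, so that the $2s$ sets $R_k$ are pairwise disjoint. Let $E$ be the set of pairs between $S$ and $S'$.

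If $\sigma_u(e)=\sigma_{u'}(e')$ with $e,e'\in E$, this disjointness forces $e=e'$ and forces $\sigma_u,\sigma_{u'}$ to agree at both ends of $e$. Then $u$ and $u'$ lie in the same part of the refinement. Representatives of $m$ different parts would thus form a contest. Every contest has a loser, since the scores sum to zero, and this is impossible among survivors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $C_1$, take $C\ge V_0$ so large that $K\ge C\log L$ implies $K>Th$. The sums in \eqref{eq:elim} add to zero over $b$, so each $m$-element set loses a member. Hence $|\cL_i|\le\ell$. The running time follows from $s,h=O(\log L)$.

The loop in Step 2 runs fewer than $T$ times. Indeed, after $T$ rounds the total length of the lists would be at least $T\delta h\ge3mh$, whereas Lemma \ref{lem:few} with $j=j'$ bounds it by $\ell h+T(h/T)=mh$. The same lemma shows that at most $h/T\le\delta h$ lists in a group are emptied. As the lists come from fewer than $T$ injections, a given label lies in at most $T-1$ lists per group.

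Fix $i$ and a set $W$ with $w_b=\sigma^*(i)$. Call an anchor $j$ \emph{good} if $\sigma^*(j)\in\Lambda_j$. At most $\ell\le\delta T$ groups have $\sigma^*(A)\cap W\ne\emptyset$. On the event of Lemma \ref{lem:survive}, each other group has at most $2\delta h$ anchors that are not good. So on that event,
\begin{equation}\label{eq:good}
\text{at most $3\delta Th$ anchors are not good.}
\end{equation}

Now condition on everything except the independent pairs $\zeta_k=(X_{ik},Y_{ik})$, $k\ne i$. Steps 1 and 2 read neither row $i$ of $X$ nor row $w_b$ of $M$, so the lists $\Lambda_j$ are determined. So are all rows of $y^{(j)}$ other than row $b$. Suppose that \eqref{eq:good} holds. For good $j$, one entry of row $b$ is $Y_{ij}$, and the others are independent of $\zeta_j$. Conditioning on those and applying Lemma \ref{lem:score}, we see that term $j$ in \eqref{eq:elim} has mean at least $\gamma$. The whole sum therefore has mean at least
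\[
\{(1-3\delta)\gamma-3\delta\}Th\ge\gamma Th/2 .
\]
Each term involves at most $m$ of the $\zeta_k$, so at most $mTh$ of them matter. Each $\zeta_k$ enters at most $1+T(T-1)\le T^2$ terms, so it can change the sum by at most $2T^2$. By McDiarmid's inequality, \eqref{eq:elim} holds with conditional probability at most $\exp\{-\gamma^2h/(8mT^3)\}$. There are at most $L^m$ choices of $(i,W)$ with $\sigma^*(i)\in W$. For large $C_1$ their total contribution is at most $1/(2L)$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Put $\eta=\epsilon/(3K^2)$. We first construct the prior for a single entry $e$, which may be diagonal. Let $\Theta\sim N(0,\tau^2)$, and given $\Theta$ let $U_0,\dots,U_\ell$ be independent $N(\Theta,1-\rho)$ variables. Given $U_2,\dots,U_\ell$, the law of $\Theta$ is $N(\mu,u)$, where $\mu$ is linear in those variables and
\[
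\frac1u=\frac1{\tau^2}+\frac{\ell-1}{1-\rho}.
\]
The pair $(U_0,U_1)$ is then conditionally normal with means $\mu$, variances $1-\rho+u$ and covariance $u$. If $\ell\rho<1$, the choice $\tau^2=\rho(1-\rho)/(1-\ell\rho)$ gives $u=\rho$. If $\ell\rho=1$, then $u\to\rho$ as $\tau\to\infty$. In either case we can fix $\tau$ so that this conditional law is within $\eta$ in total variation of the law of $(\mu+Z,\mu+Z')$.

Let $N$ be the number of vertex pairs that contribute to entry $e$, so that $N=n^2$ or $\binom n2$. Put $p=\bB^0_e$, $\lambda=\sqrt{Np(1-p)}$ and $D(z)=\lfloor Np+\lambda z\rfloor$. Set
\[
\bB_e=p+\lambda\mu/N,
\]
and give $\ell-1$ decoy graphs the edge counts $D(U_2),\dots,D(U_\ell)$ in entry $e$. To make this admissible, fix a constant that bounds $|U_2|,\dots,|U_\ell|$ with probability at least $1-\eta$, and replace these variables by $0$ when the bound fails. Then $\bB_e=p+O(1/n)$, and for large $n$ all counts lie in $[0,N]$.

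The core counts $(NX_e,NY_e)$ are the margins of a multinomial $2\times2$ table whose cell probabilities are bounded away from zero. By the multinomial local limit theorem, their law given $\mu$ is within $o(1)$ in total variation of that of $(D(\mu+Z),D(\mu+Z'))$. Hence, for large $n$, the vector formed by the two core counts and the decoy counts is within $3\eta$ in total variation of $(D(U_0),\dots,D(U_\ell))$. The latter vector is exchangeable.

Carry this out independently for each of the at most $K^2$ entries. Let $G_2^c$ be the disjoint union of $G_2$ and the decoy graphs, with $G_2$ in a uniformly random position $t^*\in[\ell]$, so that $\sigma^*(i)=(t^*-1)K+i$. Given $t^*$, the law of $(X,M)$ is within $3\eta K^2=\epsilon$ of a law that does not depend on $t^*$. Under that law a list of $k$ labels contains $\sigma^*(i)$ with probability at most $k/\ell$.
\end{proof}

\subsection{Consistency of least squares}

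\begin{proof}[Proof of Theorem \ref{thm:ls}]
Relabel so that $\sigma^*$ is the inclusion. In case ii we do not condition on the contamination. Let $\sigma$ move $r\ge1$ indices, and let $E$ be the set of entries $e$, diagonal ones included, with $\sigma(e)\ne e$. A moved index lies in at least $K-1$ such entries, so $|E|\ge r(K-1)/2$. The excess of the objective at $\sigma$ over that at $\sigma^*$ is $n^{-2}\sum_{e\in E}D_e$, where
\[
D_e=n^2\omega_e\big\{(X_e-M_{\sigma(e)})^2-(X_e-Y_e)^2\big\}
\]
and $\omega_e$ is $1$ on the diagonal and $2$ off it. Put $d_e=n(\bB_e-\E M_{\sigma(e)})$, $v_e=n^2\Var X_e\ge a(1-a)$ and $v'_e=n^2\Var M_{\sigma(e)}$. Since $M_{\sigma(e)}$ is independent of $X_e$,
\[
\E D_e/\omega_e=d_e^2+(2\rho-1)v_e+v_e' .
\]
In case ii we have $v_e'\ge v_e-4|d_e|/n\ge v_e-d_e^2/2-8/n^2$. So in both cases $\E D_e\ge c(1+d_e^2)$ for some $c=c(\rho,a)>0$.

Write $D_e/\omega_e=d_e^2+2d_eU+U^2-U'^2$, with $U=n(X_e-M_{\sigma(e)})-d_e$ and $U'=n(X_e-Y_e)$. Every random density here averages at least $n^2/4$ independent indicators. Thus $U$ and $U'$ are centered and sub-Gaussian with an absolute constant, and their squares are sub-exponential. By Cauchy--Schwarz,
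\[
\E e^{-t(D_e-\E D_e)}\le e^{C't^2(1+d_e^2)}\qquad(0<t\le t_0)
\]
for absolute constants $C'$ and $t_0$. For a small $t=t(\rho,a)$ this gives $\E e^{-tD_e}\le e^{-c'}$ with $c'=c'(\rho,a)>0$.

The graph on $E$ that joins $e$ to $\sigma(e)$ has maximum degree at most two, so it has a proper coloring with three colors. Within a color class the $D_e$ are independent. H\"older's inequality gives
\[
\Prb\Big(\sum_{e\in E}D_e\le0\Big)\le\E \exp\Big(-\frac t3\sum_{e\in E} D_e\Big)\le e^{-c'r(K-1)/6}.
\]
At most $(KL)^r$ injections move $r$ indices, and summing over $r$ completes the proof.
\end{proof}

\subsection{Single vertices}

\begin{proof}[Proof of Theorem \ref{thm:single}, part i]
Here $\ell\le3$. Use the scores \eqref{eq:quad} as $\Psi^1$. They lie in $[-1,1]$, and by \eqref{eq:drift} the true score has mean at least some $\gamma=\gamma(\rho,a)>0$. Let $\mathsf H$ be the binary entropy in nats. Choose $\delta>0$ with $2m\delta\le1/2$ and $m\mathsf H(2\delta)\le\gamma^2/8$, take $T,s,h$ from \eqref{eq:par}, and run Step 1 for each $i$ and $W$.

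In each group choose a \emph{net}, meaning a maximal set of survivors that pairwise differ at $\delta h$ or more anchors. We claim that a net has fewer than $T$ members. Otherwise apply Lemma \ref{lem:few} to $T$ of them. Any two are separated by at least $\delta h/2$ common anchors. If some common partition had three parts, every common partition would be a coarsening of it, which forces $T\le3$. So each has at most two parts. Since no refinement has four parts, the parts that avoid the index $1$ are pairwise nested or disjoint. We can therefore order $[T]$ so that all these parts are intervals. Each common anchor then separates at most two consecutive pairs. Hence $(T-1)\delta h/2\le2h$, contradicting $T\ge6/\delta$.

Call a partial map on the $Th$ anchors a \emph{sketch} if it omits at most $2\delta Th$ anchors and, in each group, is empty or is a restriction of a net member. There are at most $T^Te^{\mathsf H(2\delta)Th}$ sketches. Given sketches $\tau_1,\dots,\tau_m$, say that $\tau_b$ \emph{fails in position $b$} if
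\[
\sum_j\Psi^1_{\{i,j\},b}\big(M_{w_1\tau_1(j)},\dots,M_{w_m\tau_m(j)}\big)\le0,
\]
where $j$ runs over the intersection of their domains. Remove $w_b$ from $\cL_i$ if every sketch fails in position $b$ of some tuple. Some member of $W$ is removed, since otherwise we could assemble a tuple with $m$ positive scores. Hence $|\cL_i|\le\ell$.

Let $w_b=\sigma^*(i)$, and condition as in the proof of Theorem \ref{thm:main}. This determines the sketches and the entries they select in the rows other than $w_b$. On the event of Lemma \ref{lem:survive}, $\sigma^*$ differs from a net member at fewer than $\delta h$ anchors in all but $\delta T$ groups. So some restriction $\tau^*$ of $\sigma^*$ is a sketch. In a given tuple, the score of $\tau^*$ in position $b$ is a sum of at least $Th/2$ independent terms with mean at least $\gamma$. It fails with probability at most $e^{-\gamma^2Th/4}$. The union bound over tuples is $T^{mT}e^{-\gamma^2Th/8}$. A further union bound over $(i,W)$ completes the proof when $C_1$ is large.
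\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}, part ii]
Put $\theta=\rho/(1-\rho)<1/3$ and $a=(1-3\theta)/2$. The contaminated graph has two vertices $(j,1),(j,2)$ for each $j\ne i$, and a set $R$ of $L-2K+2$ further vertices. Choose $w^*\in R$ and $x_j\in\{1,2\}$ independently and uniformly, and set $\sigma^*(i)=w^*$ and $\sigma^*(j)=(j,x_j)$. The edges are generated by the following independent draws, and all unspecified pairs are non-edges.
\begin{itemize}
\item[a.] For distinct $j,j'\ne i$, draw $\Theta\sim\mathrm{Beta}(a/\theta,a/\theta)$. Let $X_{jj'}$ and the four entries $M_{(j,x)(j',x')}$ be conditionally independent $\mathrm{Bernoulli}(\Theta)$ variables.
\item[b.] For $w\in R$ and $j\ne i$, let $(M_{w(j,1)},M_{w(j,2)})$ take the values $00,01,10,11$ with probabilities proportional to $\frac{1-a-\theta}{a+\theta},\,1,\,1,\,\frac a{1-a}$. Given that one coordinate equals $y'$, the other is then $\mathrm{Bernoulli}(a+\theta(1-y'))$.
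\item[c.] For $j\ne i$, let $y=M_{w^*(j,x_j)}$ and $y'=M_{w^*(j,3-x_j)}$. Put $\bB_{ij}=a+\theta(1-y')$, and draw $X_{ij}\sim\mathrm{Bernoulli}(\rho y+(1-\rho)\bB_{ij})$.
\end{itemize}

We first check that this is a mixture of instances. Condition on $\sigma^*$ and on all entries of $M$ outside the core. The pairs $(X_e,Y_e)$ are then independent. In a, suppose that the three entries outside the core sum to $z$. The posterior of $\Theta$ is a beta law with parameter sum $2a/\theta+3=1/\theta$ and mean $a+z\theta\in[a,1-a]$. So $X_{jj'}$ and $Y_{jj'}$ have this common mean and correlation $1/(1+1/\theta)=\rho$. By b and c, $X_{ij}$ and $Y_{ij}$ have common mean $\bB_{ij}\in[a,1-a]$ and correlation $\rho$.

Now remove the conditioning. The data in a and b are independent of $w^*$ and of the $x_j$. Given those data and $w^*$, the variable $X_{ij}$ depends only on $x_j$ and has success probability
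\[
(1-\rho)a+\rho+\rho(y-y').
\]
Changing $x_j$ exchanges $y$ and $y'$. After averaging over the independent $x_j$, the $X_{ij}$ are therefore independent $\mathrm{Bernoulli}((1-\rho)a+\rho)$ variables, whatever $w^*$ is. Thus $(X,M)$ is independent of $w^*$, and a list of length $k$ contains $w^*$ with probability at most $k/|R|$.
\end{proof}

\end{document}
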